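\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CADD}{\mathsf{CADD}}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\ADD}{\mathsf{ADD}}
\newcommand{\FAR}{\mathsf{FAR}}
\newcommand{\PDC}{\mathsf{PDC}}
\newcommand{\RDC}{\mathsf{RDC}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bk}{\bar\kappa}
\newcommand{\hW}{\widehat W}
\newcommand{\bmax}{\beta_{\max}}
\newcommand{\bmin}{\beta_{\min}}
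\newcommand{\Pad}{\Pi_{\mathrm{ad}}}
\newcommand{\Pst}{\Pi_{\mathrm{st}}}

\begin{document}
\title{\textbf{\Large Second-Order Optimal Data-Efficient Change Detection in a Decentralized System with Binary Messages}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} The distributions observed by $L$ sensors change at a common unknown time. Each sensor decides locally when to sample, may use a fraction $\beta_\ell$ of the time slots before the change, and sends at most one bit per slot to a fusion center. Banerjee and Veeravalli proved that their DE-All algorithm is first-order optimal as the false alarm rate $\alpha$ tends to zero. Its excess delay is at least of order $\sqrt{|\log\alpha|}$. We give an algorithm in the same class whose excess delay is bounded. When the duty cycle is measured up to the false alarm, we also determine the optimal Pollak delay, up to a remainder that is bounded uniformly in the budgets $\beta_\ell$ and, for identical sensors, in $L$. Unquantized messages can improve only this remainder. For Lorden's delay the cost of skipping is reduced when the sensors take turns. We bound this cost on both sides, and the bounds meet for a class of models that includes symmetric binary sensors.}

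\section{INTRODUCTION}

A battery-powered sensor that waits for a rare event spends energy on measuring and on transmitting. It should therefore sleep most of the time and say little. We ask how much detection delay these two economies must cost in the decentralized model of \citet{veer01}, without feedback to the sensors.

Let $I_\ell$ be the Kullback--Leibler information of sensor $\ell$, let $I=\sum_\ell I_\ell$, and let $d_\ell=I_\ell/I$. With all data at the fusion center, the best delay at false alarm rate $\alpha$ is $|\log\alpha|/I+O(1)$. \citet{mei05} attained the leading term with binary messages. \citet{bv14} attained it with binary messages and with any fixed duty cycles $\beta_\ell$ before the change. Their result is the one we improve.

We propose the DE-Delta algorithm and prove three things about it, assuming two moments of the log-likelihood ratios where \citet{bv14} assume three.
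\begin{enumerate}
\item For the problems and the class of policies of \citet{bv14}, its delay is $|\log\alpha|/I+O(1)$. No choice of threshold gives DE-All this property when $L\ge2$.
\item If the duty cycle is measured up to the false alarm, the optimal Pollak delay for small $\alpha$ is
\[
\frac{|\log\alpha|}{I}+\sum_{\ell=1}^L\frac{d_\ell\kappa_\ell}{\beta_\ell}-\frac{|\log\max_\ell\beta_\ell|}{I}+O(1),
\]
and DE-Delta attains it. The $\kappa_\ell$ are explicit, and the remainder is uniform in the budgets.
\item For Lorden's delay, $\kappa_\ell$ must be replaced by at least $(1-d_\ell)\kappa_\ell+d_\ell\bk_\ell$, where $\bk_\ell>\kappa_\ell$ is also explicit. For identical sensors with a nonrandom descending ladder height, a staggered sampling schedule attains this coefficient.
\end{enumerate}

\section{Problem Formulation}

In slot $n\ge1$, sensor $\ell\in\{1,\dots,L\}$ may observe $X_{n,\ell}$. Under $\Prob_\gamma$ these variables are independent, with density $f_{0,\ell}$ for $n<\gamma$ and $f_{1,\ell}$ for $n\ge\gamma$. Put $Z_{n,\ell}=\log(f_{1,\ell}/f_{0,\ell})(X_{n,\ell})$. We assume throughout that the two laws are mutually absolutely continuous and that
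\[
I_\ell=\E_1Z_{1,\ell}\in(0,\infty),\qquad \sigma_\ell^2=\Var_1Z_{1,\ell}<\infty .
\]
We omit $\ell$ when only one sensor is involved, and write $Z_{k:n}=Z_k+\dots+Z_n$.

Let $S_{n,\ell}=1$ if $X_{n,\ell}$ is observed and $S_{n,\ell}=0$ if it is skipped. The local information $\mathcal I_{n,\ell}$ consists of the decisions and observations of sensor $\ell$ up to slot $n$, and of a random seed that is independent of the data and known to all nodes. A policy $\Pi$ specifies, for every $n$, the decision $S_{n+1,\ell}$ and the message $Y_{n,\ell}$ as functions of $\mathcal I_{n,\ell}$. It also specifies a stopping time $\tau$ based on the messages and the seed. The policies of \citet{bv14} are those that do not use the seed. With $\F_n=\sigma(\mathcal I_{n,1},\dots,\mathcal I_{n,L})$, the delays of \citet{lorden71} and \citet{pollak85} are
\[
\WADD=\sup_\gamma\operatorname{ess\,sup}\E_\gamma[(\tau-\gamma)^+\mid\F_{\gamma-1}],\qquad
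\CADD=\sup_\gamma\E_\gamma[\tau-\gamma\mid\tau\ge\gamma],
\]
and $\CADD\le\WADD$. The false alarm rate and the pre-change duty cycle are
\[
\FAR=\frac1{\E_\infty\tau},\qquad \PDC_\ell=\limsup_{\gamma\to\infty}\frac1\gamma\E_\infty\sum_{n<\gamma}S_{n,\ell}.
\]
Let $\beta=(\beta_\ell)\in(0,1]^L$ have largest entry $\bmax$ and smallest entry $\bmin$. \citet{bv14} pose two problems.

\begin{problem}\label{p:L}
Minimize $\WADD$ subject to $\FAR\le\alpha$ and $\PDC_\ell\le\beta_\ell$ for all $\ell$.
\end{problem}
\begin{problem}\label{p:P}
Minimize $\CADD$ under the same constraints.
\end{problem}

We write $\Delta^{\{0,1\}}_{(\alpha,\beta)}$ for the feasible policies with $Y_{n,\ell}\in\{0,1\}$, where $0$ means silence.

The $\PDC$ constraint cannot yield a lower bound that depends on $\beta$. Given a policy with $\FAR<\alpha$, force an alarm in a very late slot and switch the sensors off afterwards. The false alarm constraint still holds, the delay is no larger, and $\PDC_\ell=0$. To measure the cost of skipping we therefore also use the \emph{renewal duty cycle}
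\[
\RDC_\ell=\frac{\E_\infty\sum_{n\le\tau}S_{n,\ell}}{\E_\infty\tau}.
\]
If the system is restarted after every false alarm, then $\FAR$ is its long-run alarm rate and $\RDC_\ell$ is its long-run sampling rate. Let $\mathcal R_{(\alpha,\beta)}$ be the set of policies, \emph{with arbitrary messages}, for which $0<\FAR\le\alpha$ and $\RDC_\ell\le\beta_\ell$ for all $\ell$. Our algorithm meets both duty cycle constraints.

\section{Existing Results for Sensor Networks}

In the DE-CuSum algorithm of \citet{bv13}, a sensor accumulates log-likelihood ratios while their sum is nonnegative. A negative sum is truncated at $-h_\ell>-\infty$ and is then raised by $\mu_\ell>0$ per skipped slot until it is back at zero. In DE-All, sensor $\ell$ sends a $1$ whenever this statistic exceeds $d_\ell A$. The alarm is raised when all sensors do so together.

\begin{theorem}[\citealp{bv14}]\label{t:old}
Assume finite third moments and let $A=|\log\alpha|$. The duty cycles of DE-All do not depend on $A$, and as $\alpha\to0$,
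\[
\FAR\le\alpha(1+o(1)),\qquad \WADD=\frac{|\log\alpha|}{I}(1+o(1)).
\]
\end{theorem}

Bounded excess delay is known in neighboring settings. \citet{bv13} obtain it for one sensor with a duty cycle constraint. \citet{fs16} obtain it for an unknown set of affected sensors whose data are all available centrally. The closest decentralized result is that of \citet{fm13}, in which every observation is taken. Their D-CuSum rule has bounded loss with one-bit messages when paths are continuous. In discrete time their bound is of order $\theta|\log\alpha|/\delta+\delta$, where $\delta$ is the level spacing and $\theta$ is a quantization error. For a fixed alphabet this gives $O(\sqrt{|\log\alpha|})$. For a single stream with a transient change, \citet{ct15} find the order of the smallest sampling rate that preserves the first-order delay.

The $o(1)$ in Theorem~\ref{t:old} hides an unbounded loss.

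\begin{proposition}\label{p:old}
Let $L\ge2$ and fix $\mu_\ell,h_\ell$. There is $c>0$ such that, for small $\alpha$, DE-All with any threshold giving $\FAR\le\alpha$ has $\CADD\ge|\log\alpha|/I+c\sqrt{|\log\alpha|}$.
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$ and a window of $\lceil A/I\rceil$ slots. Whatever the past, each sensor samples within a bounded time of the start of the window. Consider the event that, at every sensor, the log-likelihood ratio walk begun at that sample stays nonnegative and ends the window in $(d_\ell A,d_\ell A+\varepsilon\sqrt A]$. This event forces an alarm. Under the post-change law its probability is bounded below for large $A$. This follows from the central limit theorem, because staying nonnegative has positive probability and is asymptotically independent of the normalized sum. A change of measure gives $\E_\infty\tau=O(Ae^{A+L\varepsilon\sqrt A})$. Hence $A\ge|\log\alpha|-o(\sqrt{|\log\alpha|})$.

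The DE-CuSum statistic is at most the CuSum statistic. So $\tau\ge\max(\tau_1,\tau_2)$, where $\tau_\ell$ is the passage time of the local CuSum over $d_\ell A$. Wald's identity gives $\E_1\tau_1\ge A/I-O(1)$. The variables $(\tau_\ell-A/I)/\sqrt A$ are independent and have nondegenerate normal limits. By Fatou's lemma, $\E_1(\tau_2-\tau_1)^+$ is at least a positive multiple of $\sqrt A$.
\end{proof}

\section{Two Sampling Rules}

For each sensor let $\rho=\E_\infty e^{Z_1/2}=\E_1e^{-Z_1/2}<1$. Then
\begin{equation}\label{e:ch}
\Prob_\infty(Z_{1:n}\ge0)\le\rho^n,\qquad \Prob_1(Z_{1:n}\le0)\le\rho^n .
\end{equation}
Define the ladder variables $N=\inf\{n:Z_{1:n}<0\}$ and $\Lambda=e^{Z_{1:N}}$. A change of measure gives $\E_1[\varphi(\Lambda);N<\infty]=\E_\infty[\Lambda\varphi(\Lambda)]$ for bounded $\varphi$. In particular,
\[
q:=\Prob_1(N=\infty)=\E_\infty[1-\Lambda]>0 .
\]
The constants in our results are
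\begin{equation}\label{e:kappa}
\kappa=\frac{\E_\infty N\;\E_\infty[1-\Lambda^2]}{2q^2},\qquad
\bk=\frac{\E_\infty N}{q}=\kappa+\frac{\E_\infty N}{2}\Big(1+\frac{\Var_\infty\Lambda}{q^2}\Big).
\end{equation}

A \emph{burst} consists of sampling in consecutive slots until the sum of the log-likelihood ratios in the burst is negative. It produces a copy of $(N,\Lambda)$. The two rules differ in when bursts begin.

\begin{algorithm}[Adaptive sampling]\label{a:ad}
Let $b=\bk/\beta_\ell$. After a burst with outcome $\Lambda$, rest for $R=\lceil b(1-\Lambda)\rceil+\epsilon$ slots, where $\epsilon\in\{0,1\}$ is a fair coin. Then begin the next burst. Start this process in its $\Prob_\infty$-stationary state, independently at each sensor.
\end{algorithm}

We regard the stationary start as the result of running the rule on simulated data in the slots $n\le0$. For the second rule, call the budgets \emph{matched} if $\E_\infty N_\ell/\beta_\ell$ does not depend on $\ell$. Any budgets can be matched by lowering some of them.

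\begin{algorithm}[Staggered sampling]\label{a:st}
For matched budgets let $P=\lceil\E_\infty N_\ell/\beta_\ell\rceil+1$. The slots congruent to $\lfloor P(d_1+\dots+d_\ell)\rfloor$ modulo $P$ are \emph{scheduled} for sensor $\ell$. The sensor begins a burst in each scheduled slot unless one is in progress. It skips all slots outside bursts.
\end{algorithm}

Sequential tests separated by idle periods appear in \citet{ar89} and in DE-CuSum. The rest $b(1-\Lambda)$ is the time a Shiryaev--Roberts statistic needs to climb from $b\Lambda$ back to $b$ without data. Algorithm~\ref{a:ad} is thus a relative of the two-threshold Bayesian rule of \citet{bv12}.

\section{The DE-Delta Algorithm}

DE-All waits for its slowest sensor. To avoid this, the fusion center must add up the local evidence and check that it points to a common change time. We convey the amount of evidence by delta modulation. We convey the time at which it began to accumulate by the moment the sensor breaks its silence. Delta modulation carries quantization errors forward, an idea that \citet{lw14} use in one-bit change detection.

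Frame $i\ge1$ consists of slots $2i-1$ and $2i$. Put $\xi_{i,\ell}=Z_{2i-1,\ell}+Z_{2i,\ell}$ and $\xi_{j:i}=\xi_j+\dots+\xi_i$.

\begin{algorithm}[DE-Delta]
Fix $A>0$ and let $m=\lceil A/(16I)\rceil$.
\begin{enumerate}
\item Sensor $\ell$ samples by Algorithm~\ref{a:ad} or Algorithm~\ref{a:st}.
\item Starting from $G_0=0$, it sets $G_i=(G_{i-1}+\xi_i-I_\ell)^+$ if both slots of frame $i$ were sampled, and $G_i=0$ otherwise. A \emph{run} is a maximal stretch of frames with $G_i>0$. A run that began in frame $u$ has, in frame $i$, age $i-u+1$ and value $W_i=\xi_{u:i}$.
\item When the age equals $m$, the sensor sets $\hW_i=0$. In later frames of the run,
\begin{equation}\label{e:dm}
\hW_i=\begin{cases}\hW_{i-1}+4I_\ell&\text{if }W_i\ge\hW_{i-1}+4I_\ell\quad(\text{up}),\\ \hW_{i-1}-4I_\ell&\text{otherwise}\quad(\text{down}).\end{cases}
\end{equation}
\item The sensor is \emph{active} in frame $i$ if it is in a run of age at least $m$. It sends $Y_{2i}=1$ if it is active, and $Y_{2i+1}=1$ if it moved up. Otherwise it is silent.
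\item From these bits the fusion center recovers $\hW_{i,\ell}$ and the starting frame $u_\ell$ of every active sensor. Let $\iota$ be the first frame $i$ in which all sensors are active and
\begin{equation}\label{e:fuse}
\max_k\sum_{\ell=1}^L\Big[\hW_{i,\ell}-2\log(1+\beta_\ell|u_\ell-k|)\Big]\ge A,
\end{equation}
where $k$ ranges over the multiples of $\lceil1/\bmax\rceil$ in $[0,i]$. Stop at $\tau=2\iota+1$.
\end{enumerate}
\end{algorithm}

Let $\Pad$ be DE-Delta with adaptive sampling and
\begin{equation}\label{e:A}
A=\log\frac{4\bmax}{\alpha}+\sum_\ell\log\frac{3}{(1-e^{-4I_\ell})^2}.
\end{equation}
Let $\Pst$ be DE-Delta with staggered sampling and with $\sum_\ell|\log\beta_\ell|$ added to \eqref{e:A}. The policy $\Pst$ uses no randomization.

\section{Second-Order Optimality of the DE-Delta Algorithm}

Below, $c_\ell$ (or $c$) denotes a positive constant that depends only on $(f_{0,\ell},f_{1,\ell})$, and $C$ denotes a constant of the form $\sum_\ell d_\ell c_\ell$. Their values may change from line to line. Note that $\sum_\ell c_\ell/I$ has this form. The constant $C$ never depends on $\alpha$ or $\beta$, and for identical sensors it does not depend on $L$. How small $\alpha$ must be may depend on $\beta$ and on the network.

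\begin{theorem}\label{t:up}
Fix $\beta$, matched in the case of $\Pst$. For all small $\alpha$, the policies $\Pad$ and $\Pst$ belong to $\Delta^{\{0,1\}}_{(\alpha,\beta)}\cap\mathcal R_{(\alpha,\beta)}$. They satisfy $\sup_n\Prob_\infty(Y_{n,\ell}=1)=O(\alpha^\varepsilon)$ for some $\varepsilon>0$, and
\begin{align}
\CADD(\Pad)&\le\frac{|\log\alpha|-|\log\bmax|}{I}+\sum_\ell\frac{d_\ell\kappa_\ell}{\beta_\ell}+C,\label{e:u1}\\
\WADD(\Pad)&\le\frac{|\log\alpha|-|\log\bmax|}{I}+2\sum_\ell\frac{d_\ell\kappa_\ell}{\beta_\ell}+C,\label{e:u2}\\
\WADD(\Pst)&\le\frac{|\log\alpha|+\sum_\ell|\log\beta_\ell|}{I}+\sum_\ell\frac{d_\ell}{\beta_\ell}\Big(\bk_\ell-\frac{1-d_\ell}{2}\E_\infty N_\ell\Big)+C.\label{e:u3}
\end{align}
\end{theorem}

\begin{theorem}\label{t:low}
Fix $\beta$. The following hold for all small $\alpha$.
\begin{enumerate}
\item[(i)] Every policy with $\FAR\le\alpha$ has $\CADD\ge|\log\alpha|/I-C$.
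\item[(ii)] Every policy in $\mathcal R_{(\alpha,\beta)}$ has
\[
\CADD\ge\frac{|\log\alpha|-|\log\bmax|}{I}+\sum_\ell\frac{d_\ell\kappa_\ell}{\beta_\ell}-C .
\]
\item[(iii)] Every policy in $\mathcal R_{(\alpha,\beta)}$ has
\[
\WADD\ge\frac{|\log\alpha|}{I}+\sum_\ell\frac{d_\ell}{\beta_\ell}\big((1-d_\ell)\kappa_\ell+d_\ell\bk_\ell\big)-\frac{C'}{\sqrt{\bmin}},
\]
where $C'$ depends only on $L$ and the densities.
\end{enumerate}
\end{theorem}

The proofs are in Sections~\ref{s:up} and~\ref{s:low}. Comparing the two theorems, and using \eqref{e:kappa} for part (c), gives the following.

\begin{corollary}\label{c:main}
\begin{enumerate}
\item[(a)] For every fixed $\beta$, the policy $\Pst$, with the budgets lowered to matched ones, solves Problems~\ref{p:L} and~\ref{p:P} to within an additive constant as $\alpha\to0$. Its delay is also within a constant of the best delay with full sampling and raw messages.
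\item[(b)] For small $\alpha$,
\[
\Big|\inf_{\mathcal R_{(\alpha,\beta)}}\CADD-\frac{|\log\alpha|-|\log\bmax|}{I}-\sum_\ell\frac{d_\ell\kappa_\ell}{\beta_\ell}\Big|\le C .
\]
The same holds if the messages must be binary.
\item[(c)] Let the sensors be identical, with common budget $\beta$, and put $\kappa^{(L)}=\kappa+(\bk-\kappa)/L$. For small $\alpha$,
\[
-\frac{C'}{\sqrt\beta}\le\inf_{\mathcal R_{(\alpha,\beta)}}\WADD-\frac{|\log\alpha|}{I}-\frac{\kappa^{(L)}}{\beta}
\le\Big(1-\frac1L\Big)\frac{\E_\infty N\,\Var_\infty\Lambda}{2q^2\beta}+\frac{C'}{\sqrt\beta}.
\]
Thus $\kappa^{(L)}$ is the exact coefficient of $1/\beta$ whenever $\Lambda$ is nonrandom or $L=1$.
\end{enumerate}
\end{corollary}

\section{An Example}

Let each sensor observe a bit that equals $1$ with probability $p<1/2$ before the change and $1-p$ after it. Then $\Lambda=p/(1-p)$ and $\E_\infty N=1/(1-2p)$. Let $\alpha\to0$ and then $\beta\to0$. By Corollary~\ref{c:main}, the optimal delays in $\mathcal R_{(\alpha,\beta)}$ exceed $|\log\alpha|/I$ by amounts asymptotic to
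\[
\frac{1}{2(1-2p)^2\beta}\quad(\CADD),\qquad\qquad\frac{1+(1-2p)/L}{2(1-2p)^2\beta}\quad(\WADD).
\]
Under Lorden's criterion the change may arrive just after a sensor has gone to sleep. With a staggered schedule it can do so for only one sensor at a time, which accounts for the term in $1/L$.

\section{Proof of Theorem~\ref{t:up}}\label{s:up}

The proof uses two lemmas, which are given at the end of the section. We let the sensors continue to operate after $\tau$.

\medskip\noindent\textbf{Step 1: false alarms.}
Fix $k$ and starting frames $(u_\ell)$. An alarm with these values requires $S_{2u_\ell-1,\ell}=1$ for all $\ell$. It also requires the event of Lemma~\ref{l:dm} with $x=A+2\sum_\ell\log(1+\beta_\ell|u_\ell-k|)$. These $L+1$ events are independent. Under adaptive sampling, stationarity and $\E_\infty R\ge bq$ give
\begin{equation}\label{e:duty}
\Prob_\infty(S_{n,\ell}=1)=p_\ell:=\frac{\E_\infty N}{\E_\infty N+\E_\infty R}\le\frac{\beta_\ell}{1+\beta_\ell}.
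\end{equation}
Also $\sum_u\beta_\ell(1+\beta_\ell|u-k|)^{-2}\le3$. Summing over $(u_\ell)$ and $k$ and using \eqref{e:A}, we obtain for $\alpha\le\bmax$
\[
\Prob_\infty(\iota\le i)\le(1+i\bmax)\frac{\alpha}{4\bmax}\le\frac{1+i\alpha}{4}.
\]
For $\Pst$, bound the sampling probabilities by $1$. The larger threshold then gives the same estimate. Hence $\E_\infty\tau\ge\sum_{i\ge0}(3-i\alpha)^+/4\ge1/\alpha$.

A run of age $j$ requires a positive sum of $2j$ log-likelihood ratios. By \eqref{e:ch}, $\Prob_\infty(Y_{n,\ell}=1)\le\sum_{j\ge m}\rho_\ell^{2j}=O(\alpha^\varepsilon)$.

\medskip\noindent\textbf{Step 2: the time to wake up.}
Fix $\gamma$. In Steps 2--4 we work under $\Prob_\gamma$, conditionally on $\F_{\gamma-1}$, and write $\E$ for this expectation.

At each sensor define successive \emph{trial} slots. Under adaptive sampling, the first trial is the first sampled slot from $\gamma$ on. Under staggered sampling, it is the first scheduled slot from $\gamma$ on. A trial succeeds if the burst containing it never ends. After a failure, the next trial is the start of the next burst. Let $\gamma+\Theta$ be the first successful trial.

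The burst sum just before a trial is nonnegative. Hence, given the past, a trial succeeds with probability at least $q$. By \eqref{e:ch}, it fails after exactly $n$ samples with probability at most $\rho^n$.

Under adaptive sampling, let $\psi_\gamma$ be the number of resting slots left, $\gamma$ included, if $S_\gamma=0$. Let $\psi_\gamma=b+2$ if $S_\gamma=1$. In both cases $\psi_\gamma\le b+2$. The expected number of fresh bursts is at most $1/q$, and each adds at most $b\,\E_1[1-\Lambda;N<\infty]+c$ to $\Theta$ on average. Therefore
\begin{equation}\label{e:th1}
\E\Theta\le\psi_\gamma+\frac bq\,\E_\infty[\Lambda(1-\Lambda)]+c .
\end{equation}
Under staggered sampling, let $\psi'_\gamma<P$ be the wait for the first trial. A failure after $n$ samples postpones the trial by at most $n+P$ slots, so
\begin{equation}\label{e:th2}
\E\Theta\le\psi'_\gamma+P(1-q)/q+c .
\end{equation}

Renumber the frames so that frame $\lfloor\gamma/2\rfloor$ becomes frame $0$. All positive frames then lie after the change. Let $t$ be the least integer $t\ge0$ such that $G_i>0$ for all $i>t$. At most $(\Theta+1)/2$ positive frames begin before the successful trial. Let $\nu\ge0$ be the last $j$ for which the sum of $\xi_i-I_\ell$ over the next $j$ frames is nonpositive. Then $t\le(\Theta+1)/2+\nu$.

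Without conditioning, $\nu$ has a geometric tail by Chernoff's bound, since $\E_1e^{-Z_1}=1$. Conditioning on the success of the trial multiplies probabilities by at most $1/q$. Consequently
\begin{equation}\label{e:t}
\E[2t_\ell]\le\E\Theta_\ell+c_\ell,\qquad \beta_\ell\E t_\ell\le c_\ell .
\end{equation}
The same geometric tails bound $\E t_\ell^2$ by a number that depends on $\beta$ but not on $\alpha$, $\gamma$ or the past.

\medskip\noindent\textbf{Step 3: a lower bound on the modulator.}
The final run of sensor $\ell$ begins in frame $u=t+1-a$. Here $a\ge0$ counts its frames with nonpositive index, so $a>0$ only if $t=0$. For $i\ge t$ put
\[
U_i=\min_{t\le j\le i}\{\xi_{t+1:j}+3I_\ell(i-j)\}\le3I_\ell(i-t).
\]
We claim that
\begin{equation}\label{e:track}
\hW_i\ge I_\ell a+U_i-8I_\ell\qquad\text{for }i\ge t+4m .
\end{equation}
If the run has had no down move, then $\hW_i=4I_\ell(i-t+a-m)\ge3I_\ell(i-t)+I_\ell a$. Otherwise let $j$ be the frame of the last down move. By \eqref{e:dm},
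\[
\hW_i\ge W_j-8I_\ell+4I_\ell(i-j).
\]
Because $G>0$ in a run, the value of a run exceeds $I_\ell$ times its age. If $j>t$, this gives $W_j\ge I_\ell a+\xi_{t+1:j}$. If $j\le t$, then $t=0$ and $W_j\ge I_\ell(a+j)\ge I_\ell a+4I_\ell j$. In each case \eqref{e:track} follows.

In \eqref{e:fuse}, take $k$ to be the last grid point that is not after frame $0$. Then
\[
2\log(1+\beta_\ell|u-k|)\le2\log(3+a+\beta_\ell t)\le I_\ell a+\beta_\ell t+c_\ell .
\]
The term $I_\ell a$ cancels against the one in \eqref{e:track}. Write $\mathbf t=(t_\ell)$, $t_*=\max_\ell t_\ell$, $i_0=t_*+4m$ and $A_{\mathbf t}=A+\sum_\ell(\beta_\ell t_\ell+c_\ell)$. We have shown that
\[
(\tau-\gamma)^+\le2\phi_{\mathbf t}+1,\qquad \phi_{\mathbf t}=\min\Big\{i\ge i_0:\sum_\ell U_{i,\ell}\ge A_{\mathbf t}\Big\}.
\]

\medskip\noindent\textbf{Step 4: the passage time.}
Fix a value of $\mathbf t$, and condition on the data of each sensor $\ell$ up to frame $t_\ell$. The event that this value occurs is then either empty or equal to $\{G_{i,\ell}>0\text{ for all }i>t_\ell\text{ and all }\ell\}$. This event is increasing in the later log-likelihood ratios. Indeed, as long as no slot is skipped, both $G$ and the burst sum are nondecreasing in them; an immediate restart only replaces a negative sum by zero.

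The variable $\phi_{\mathbf t}$ is nonincreasing in the same variables. An increasing and a decreasing function of independent variables are nonpositively correlated \citep{harris60}. So it suffices to bound $\E_1\phi_{\mathbf t}$ for fixed $\mathbf t$ with unconditioned increments, and then to average over $\mathbf t$.

We use two standard bounds for a random walk with step $\eta$. If $\E\eta<0$, its supremum has mean at most $\Var\,\eta/(2|\E\eta|)$ \citep{kingman62}. If $\E\eta>0$, its mean overshoot of any nonnegative level is at most $\E\eta^2/\E\eta$ \citep{lorden70}. Define
\[
\Sigma_i=\sum_\ell\xi_{t_\ell+1:i,\,\ell},\qquad Q=\sum_\ell\sup_{j\ge t_\ell}\{\xi_{t_\ell+1:j,\,\ell}-3I_\ell(j-t_\ell)\}.
\]
For fixed $i$, reverse the order of the increments $t_\ell+1,\dots,i$ at each sensor. This shows that
\[
\Prob_1\Big(\sum_\ell U_{i,\ell}<A_{\mathbf t}\Big)\le\Prob_1(\Sigma_i<A_{\mathbf t}+Q).
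\]
Let $\zeta=\min\{i\ge i_0:\Sigma_i\ge A_{\mathbf t}\}$ and $Q'=\sup_{j\ge0}\{Ij-(\Sigma_{\zeta+j}-\Sigma_\zeta)\}$. The steps of $\Sigma$ have mean $2I$, and both $\E_1Q$ and $\E_1Q'$ are at most $\sum_\ell\sigma_\ell^2/I_\ell$. If $\Sigma_{\zeta+j}<A_{\mathbf t}+Q$, then $Ij<Q+Q'$. Hence
\[
\E_1\phi_{\mathbf t}\le i_0+\E_1\#\{i\ge i_0:\Sigma_i<A_{\mathbf t}+Q\}\le\E_1\zeta+C .
\]
Wald's identity and the overshoot bound give
\[
2I\,\E_1\zeta-2\sum_\ell I_\ell t_\ell=\E_1\Sigma_\zeta\le A_{\mathbf t}+\E_1(\Sigma_{i_0}-A)^++2I+\sum_\ell\sigma_\ell^2/I .
\]
By the choice of $m$,
\[
\Sigma_{i_0}-A\le Q+3Ii_0-A\le Q+12I+(3It_*-A/4),
\]
and $(3It_*-A/4)^+\le9I^2t_*^2/A$. Now average over $\mathbf t$ and use \eqref{e:t}. The term $9I\,\E t_*^2/A$ tends to zero uniformly as $\alpha\to0$. So for small $\alpha$ and every $\gamma$,
\begin{equation}\label{e:master}
\E_\gamma[(\tau-\gamma)^+\mid\F_{\gamma-1}]\le\frac AI+\sum_\ell d_\ell\,\E\Theta_\ell+C .
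\end{equation}

\medskip\noindent\textbf{Step 5: the three delay bounds.}
Putting $\psi_\gamma\le b+2$ in \eqref{e:th1} gives $\E\Theta\le b\,\E_\infty[1-\Lambda^2]/q+c=2\kappa/\beta_\ell+c$. This proves \eqref{e:u2}.

Since $b(1-\Lambda)\le R\le b(1-\Lambda)+2$, the stationary mean of $\psi_\gamma$ satisfies
\[
\E_\infty\psi_\gamma=p_\ell(b+2)+\frac{\E_\infty[R(R+1)]}{2(\E_\infty N+\E_\infty R)}\le\frac{b\,\E_\infty[(1-\Lambda)^2]}{2q}+c .
\]
By Lemma~\ref{l:qs}, conditioning on $\tau\ge\gamma$ adds at most $1$. The right side of \eqref{e:th1} therefore has conditional mean at most $b\,\E_\infty[1-\Lambda^2]/(2q)+c=\kappa/\beta_\ell+c$. This proves \eqref{e:u1}.

For \eqref{e:u3}, let $o_\ell=P(d_1+\dots+d_\ell)$ and $f(x)=\sum_\ell d_\ell((o_\ell-x)\bmod P)$. Then $\sum_\ell d_\ell\psi'_{\gamma,\ell}\le f(\gamma)$. The function $f$ falls linearly by $d_\ell P$ between $o_{\ell-1}$ and $o_\ell$, and then jumps up by the same amount. All its peaks are thus equal. Its mean is $P/2$, so the peaks equal $P(1+\sum_\ell d_\ell^2)/2$. By \eqref{e:th2},
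\[
\sum_\ell d_\ell\E\Theta_\ell\le P\sum_\ell d_\ell\Big(\frac1{q_\ell}-\frac{1-d_\ell}2\Big)+C,
\]
and \eqref{e:u3} follows from \eqref{e:master}.

\medskip\noindent\textbf{Step 6: duty cycles.}
The delays are finite, so $\E_\infty\tau<\infty$ by Theorem~\ref{t:low}(i).

For $\Pad$, we have $\PDC_\ell=p_\ell<\beta_\ell$ by \eqref{e:duty}. Call a burst together with the following rest a cycle. By Wald's identity, the sum of $S_n-p_\ell$ over the cycles that begin in $[1,\tau]$ has mean zero. Deleting the slots after $\tau$ raises this sum by at most $b+2$. The initial incomplete cycle has a finite mean length that does not depend on $\alpha$. Hence $\RDC_\ell\le p_\ell+O(\alpha)$.

For $\Pst$, charge each burst to the scheduled slot in which it begins. This gives $\PDC_\ell\le\E_\infty N/P<\beta_\ell$ and $\RDC_\ell\le\E_\infty N(1/P+\alpha)$. In both cases the constraints hold for small $\alpha$. \qed

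\medskip
The modulator can overestimate $W$ after a sharp drop, so the usual martingale bound does not apply to it directly. The next lemma replaces that bound.

\begin{lemma}\label{l:dm}
Fix frames $u_\ell$ and put $e_\ell=u_\ell+m-1$. Let $W_{i,\ell}=\xi_{u_\ell:i,\,\ell}$ and $\hW_{e_\ell,\ell}=0$, and apply \eqref{e:dm} for all $i>e_\ell$. Let $\zeta$ be the first $i\ge\max_\ell e_\ell$ with $\sum_\ell\hW_{i,\ell}\ge x$. Then
\[
\Prob_\infty(\zeta<\infty,\ W_{e_\ell,\ell}\ge0\text{ for all }\ell)\le e^{-x}\prod_\ell(1-e^{-4I_\ell})^{-2}.
\]
\end{lemma}

\begin{proof}
For integers $s_\ell\ge0$ with $i-s_\ell\ge e_\ell$, let $B_{i,s}$ be the event that
\[
W_{i-s_\ell,\ell}\ge\hW_{i-s_\ell,\ell}\ \text{ for all }\ell,\qquad \sum_\ell(\hW_{i-s_\ell,\ell}-4I_\ell s_\ell)\ge x,\qquad \zeta\ge i-\max_\ell s_\ell .
\]
These events cover the event in the lemma. To see this, take $i=\zeta$, and let $i-s_\ell$ be the frame of the last up move of sensor $\ell$, or $e_\ell$ if there is none.

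The event $B_{i,s}$ depends only on the frames $u_\ell,\dots,i-s_\ell$ of each sensor. A change of measure on these frames gives
\[
\Prob_\infty(B_{i,s})\le e^{-x-4\sum_\ell I_\ell s_\ell}\,\Prob_1(B_{i,s}).
\]
A modulator falls by at most $4I_\ell$ per frame, so $B_{i,s}$ implies $\zeta\le i\le\zeta+\max_\ell s_\ell$. Hence $\sum_i\Prob_1(B_{i,s})\le1+\max_\ell s_\ell\le\prod_\ell(1+s_\ell)$. Summing over $s$ completes the proof.
\end{proof}

\begin{lemma}\label{l:qs}
For $\Pad$ and small $\alpha$, $\E_\infty[\psi_{\gamma,\ell}\mid\tau\ge\gamma]\le\E_\infty\psi_{\gamma,\ell}+1$ for all $\gamma$ and $\ell$.
\end{lemma}

\begin{proof}
In this proof each coin is revealed only when it is used. Let $\pi_n=\Prob_\infty(\tau>n)$, so that $\pi_n=1$ for $n\le0$. If $\tau=n$, then $Z_{n-2j:n-1}>0$ at sensor $\ell$ for some $j\ge m$. Thus
\[
\pi_{n-1}-\pi_n\le\sum_{j\ge m}\pi_{n-1-2j}\,\rho^{2j}.
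\]
Fix $\vartheta\in[(1+\rho)/2,1)$. For small $\alpha$ we have $\sum_{j\ge m}(\rho/\vartheta)^{2j}\le1-\vartheta$. Induction then gives $\pi_n\ge\vartheta\pi_{n-1}$ for all $n$. So for $n=\gamma-1-w$,
\[
\E_\infty[\psi_\gamma\mid\tau\ge\gamma]\le\vartheta^{-w}\,\E_\infty[\psi_\gamma\mid\tau>n].
\]
Given $\tau>n$, the probability that a burst contains both slot $n$ and slot $n+j+1$ is at most $\sum_{r\ge1}\vartheta^{-r}\rho^{r+j}\le c\rho^j$. The time from $n$ to the start of the next burst is therefore tight, uniformly in $n$ and in small $\alpha$.

From that start the cycles are i.i.d. Their length has finite mean, and it is aperiodic because of the coin. Since $\psi$ is bounded, the renewal theorem shows that $\E_\infty[\psi_\gamma\mid\tau>n]$ tends to the stationary mean as $w\to\infty$, with the same uniformity. Choose $w$ large, then $\vartheta$ close to $1$, then $\alpha$ small.
\end{proof}

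\section{Proof of Theorem~\ref{t:low}}\label{s:low}

We first reduce the theorem to two lemmas, and then prove them.

Divide time into blocks of $H$ slots. Call a block \emph{live} if its first slot is at most $\tau$. Let $D_{n,\ell}$ be the $\Prob_n$-expected number of slots that sensor $\ell$ skips from slot $n$ to the end of its block, given $\F_{n-1}$. There is no feedback, so $D_{n,\ell}$ is a function of $\mathcal I_{n-1,\ell}$. Number the slots of a block $1,\dots,H$ and set $D_{H+1}=0$. Then
\begin{equation}\label{e:D}
D_n=1-S_n+\E_n[D_{n+1}\mid\F_{n-1}].
\end{equation}

Let $\omega_n\in[0,1]$ be $\F_{n-1}$-measurable weights that vanish outside live blocks. Averaging over change points with such weights goes back to \citet{moust86}. Put
\[
T_\omega=\E_\infty\sum_n\omega_n,\qquad \ADD_\omega=\frac{\sum_n\E_n[\omega_n(\tau-n)^+]}{\sum_n\E_\infty[\omega_n\ind_{\{\tau\ge n\}}]}.
\]
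Always $\ADD_\omega\le\WADD$. For the \emph{uniform} weights, which equal $1$ on live blocks, we have $\ADD_\omega\le\CADD$ and $T_\omega\ge\E_\infty\tau$.

\begin{lemma}\label{l:info}
Let $\E_\infty\tau<\infty$ and $0\le k_\ell\le T_\omega^{-1}\E_\infty\sum_n\omega_nD_{n,\ell}$. If $T_\omega$ exceeds a number that depends only on $H$ and the network, then for every sensor $j$,
\[
I(\ADD_\omega+1)\ge\log T_\omega+\sum_\ell I_\ell k_\ell-\log\Big(k_j+\frac1{1-\rho_j}\Big)-3 .
\]
\end{lemma}

The second lemma concerns one sensor in one block. All its probabilities are conditional on the history before the block.

\begin{lemma}\label{l:one}
Let $\beta\in(0,1]$ and $H\ge\beta^{-3}$. Let $x_n$ be a function of the local information before slot $n$, with $x_{H+1}=0$ and
\[
0\le x_n\le1-S_n+\E_n[x_{n+1}\mid\F_{n-1}].
\]
Suppose that, for each $n$, the second inequality is strict with $\Prob_\infty$-probability at most $H^{-3}$. Put $\bar x_n=\E_\infty x_n$ and $\bar s=H^{-1}\E_\infty\sum_{n\le H}S_n$.
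\begin{enumerate}
\item[(a)] We have
\[
\frac1H\sum_{n\le H}\bar x_n\ge\frac{2\kappa}\beta-\frac{\kappa\bar s}{\beta^2}-c\Big(1+\frac{\bar s}\beta\Big).
\]
\item[(b)] Let $a\ge0$. If $x_n\le v_n\le H$ for nonrandom $v_n$ with $-1\le v_{n+1}-v_n\le a$, then
\[
\frac1H\sum_{n\le H}[v_n+a(v_n-\bar x_n)]\ge\frac{2\bk}\beta-\frac{\bk\bar s}{\beta^2}-\frac{c'}{\sqrt\beta}\Big(1+\frac{\bar s}\beta\Big),
\]
where $c'$ depends only on $a$ and the densities.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:low}]
(i) Apply Lemma~\ref{l:info} with $H=1$, uniform weights and $k_\ell=0$. If $\E_\infty\tau=\infty$, apply the result to $\tau\wedge n$ and let $n\to\infty$. This gives $\CADD=\infty$.

(ii) Take $H=\lceil\bmin^{-3}\rceil$. Let $B\ge\E_\infty\tau/H$ be the expected number of live blocks. For a quantity attached to each block, let $\langle\cdot\rangle$ denote its $\Prob_\infty$-expected sum over the live blocks, divided by $B$. At most $H$ slots of live blocks come after $\tau$. Hence, for small $\alpha$,
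\begin{equation}\label{e:sbar}
\langle\bar s_\ell\rangle\le\beta_\ell+1/B\le\beta_\ell+\beta_\ell^2 .
\end{equation}
By \eqref{e:D}, Lemma~\ref{l:one}(a) applies to $x_n=D_{n,\ell}$. Its bound is affine in $\bar s$, so it can be averaged over blocks. With uniform weights we may therefore take $k_\ell=(\kappa_\ell/\beta_\ell-c_\ell)^+$ in Lemma~\ref{l:info}. Choose $j$ with $\beta_j=\bmax$. The subtracted logarithm is then at most $|\log\bmax|+c_j$, which proves (ii).

(iii) Keep the same $H$. Fix a live block and condition on the history before it. The sensors are then independent under $\Prob_\infty$. Choose quantiles $w_{n,\ell}\in[0,H]$ with
\[
\Prob_\infty(D_{n,\ell}>w_{n,\ell})\le H^{-3}\le\Prob_\infty(D_{n,\ell}\ge w_{n,\ell}),
\]
and put $w_{H+1,\ell}=0$. Let $J=\max_{n\le H}\sum_\ell d_\ell w_{n,\ell}$, attained at $n^*$. The event $E=\{D_{n^*,\ell}\ge w_{n^*,\ell}\text{ for all }\ell\}$ has conditional probability $p_E\ge H^{-3L}$. Give slot $n^*$ the weight $H^{-3L}\ind_E/p_E$, and give the other slots of the block weight zero. Doing this in every live block yields $T_\omega=BH^{-3L}\ge H^{-3L-1}/\alpha$. Lemma~\ref{l:info}, with $k_\ell=\langle w_{n^*,\ell}\rangle\le H$, gives
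\begin{equation}\label{e:J}
\WADD\ge\frac{|\log\alpha|}I+\langle J\rangle-C'\log(2H).
\end{equation}

It remains to bound $J$ from below. At each sensor define, backwards from $x_{H+1}=0$,
\[
x_n=\min\{w_n,\ 1-S_n+\E_n[x_{n+1}\mid\F_{n-1}]\}.
\]
By induction $x_n\le D_n$. So the truncation acts only when $D_n>w_n$, and $x$ satisfies the hypothesis of Lemma~\ref{l:one}. With $a_\ell=1/d_\ell-1$, put
\[
\tilde w_n=\min_{n\le s\le H+1}(w_s+s-n),\qquad v_n=\max_{n\le s\le H+1}\{\tilde w_s-a_\ell(s-n)\}.
\]
The sequence $\tilde w_n+n$ is nondecreasing. Moreover $x_n\le\tilde w_n\le v_n\le H$ and $-1\le v_{n+1}-v_n\le a_\ell$.

Passing from $w$ to $v$ does not raise the weighted sum above $J$. Indeed, let $s_\ell$ attain the maximum in $v_{n,\ell}$, and let $s=\max_\ell s_\ell$. Since $\tilde w_{s_\ell,\ell}\le w_{s,\ell}+s-s_\ell$,
\begin{align*}
\sum_\ell d_\ell v_{n,\ell}&\le J+\sum_\ell\big[d_\ell(s-s_\ell)-(1-d_\ell)(s_\ell-n)\big]\\
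&=J+(s-n)-\sum_\ell(s_\ell-n)\le J .
\end{align*}
Finally, write
\[
v_n=(1-d_\ell)\bar x_n+d_\ell[v_n+a_\ell(v_n-\bar x_n)].
\]
Average over $n$ and apply the two parts of Lemma~\ref{l:one} to the two terms. Averaging over blocks with \eqref{e:sbar} gives
\[
\langle J\rangle\ge\sum_\ell\frac{d_\ell}{\beta_\ell}\big((1-d_\ell)\kappa_\ell+d_\ell\bk_\ell\big)-\frac{C'}{\sqrt{\bmin}} .
\]
Together with \eqref{e:J}, this proves (iii).
\end{proof}

The passage from $w$ to $v$ is analogous to the lower bound on peak storage for staggered inventory orders \citep{anily91}.

\begin{proof}[Proof of Lemma~\ref{l:info}]
Assume that $\ADD_\omega<\infty$. Let $\omega'_n=\omega_n\ind_{\{\tau\ge n\}}$ and $T=\E_\infty\sum_n\omega_n'$, so that $T_\omega-H\le T\le T_\omega$. Make the change point random by setting $\Q(\gamma=n,F)=\E_n[\omega'_n\ind_F]/T$. Let $K_\ell=\E_\Q\sum_{n=\gamma}^\tau(1-S_{n,\ell})$ and $\mathcal L_{k:n}=\exp\sum_{i=k}^n\sum_\ell S_{i,\ell}Z_{i,\ell}$. Wald's identity gives
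\begin{equation}\label{e:wald}
\E_\Q\log\mathcal L_{\gamma:\tau}=I(\ADD_\omega+1)-\sum_\ell I_\ell K_\ell .
\end{equation}
Let $V_n=\sum_{k=n}^\tau\omega_k\mathcal L_{k:\tau}$. Then $\E_\infty V_1=T$. Omitting terms of zero weight,
\[
\E_\Q V_\gamma^{-1/2}=\frac1T\E_\infty\sum_{n\le\tau}\frac{V_n-V_{n+1}}{\sqrt{V_n}}\le\frac2T\E_\infty\sqrt{V_1}\le\frac2{\sqrt T}.
\]
By Jensen's inequality, $\E_\Q\log V_\gamma\ge\log(T/4)$.

For $n\ge\gamma$ put $M_n=1/\mathcal L_{\gamma:n-1}$. Under $\Q$ this is a martingale started at $1$. Its supremum $M^*\ge1$ therefore has $\E_\Q\log M^*\le1$. In slot $n$, the supermartingale $\sqrt{M_n}$ loses at least $(1-\rho_j)S_{n,j}\sqrt{M_n}$ in conditional mean. Hence $\E_\Q\sum_nS_{n,j}\sqrt{M_n}\le1/(1-\rho_j)$. Now
\[
\frac{V_\gamma}{\mathcal L_{\gamma:\tau}}\le\sum_{n=\gamma}^\tau M_n\le M^*\sum_{n=\gamma}^\tau\big(1-S_{n,j}+S_{n,j}\sqrt{M_n}\big).
\]
Take logarithms and expectations, and use Jensen's inequality and \eqref{e:wald}:
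\begin{equation}\label{e:exact}
I(\ADD_\omega+1)\ge\log T+\sum_\ell I_\ell K_\ell-\log\Big(K_j+\frac1{1-\rho_j}\Big)-1-\log4 .
\end{equation}
The right side is Lipschitz in the $K_\ell\ge0$. It is also nondecreasing in them, because $1-\rho_j\le I_j/2$.

Splitting according to whether $\mathcal L_{\gamma:\tau}>\sqrt T$ gives
\[
\Q(\tau-\gamma<H)\le\Prob_1\Big(\sum_{n\le H}\sum_\ell Z_{n,\ell}^+>\tfrac12\log T\Big)+\frac H{\sqrt T},
\]
which tends to zero as $T\to\infty$. Also $\E_\Q D_{\gamma,\ell}\ge k_\ell-H^2/T_\omega$. Therefore
\[
K_\ell\ge\E_\Q D_{\gamma,\ell}-H\,\Q(\tau-\gamma<H)\ge k_\ell-o(1),
\]
uniformly over policies and weights. Since $1+\log4<3$, the lemma follows from \eqref{e:exact}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:one}]
We first construct a family of concave functions. Building them from the extremum of the walk is a device of \citet{dlt72}.

Let $M=\min_{n\ge0}Z_{1:n}$ under $\Prob_1$, so that $\Prob_1(M<-x)\le e^{-x}$. Let $\varphi\ge0$ be bounded, nonincreasing, and zero on $[b,\infty)$ for some $b>0$. Put $h(r)=\int_0^r\E_1\varphi(se^M)\,ds$. Then $h$ is concave and nondecreasing, and $h'(r)\le\|\varphi\|_\infty\min(1,b/r)$. We claim that
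\begin{equation}\label{e:pot}
h(r)-\E_\infty h(re^Z)\le\lambda:=\frac{h(b)-\E_\infty h(b\Lambda)}{\E_\infty N}\qquad(r\ge0).
\end{equation}
Take $Z$ independent of $M$. Under $\Prob_1$, $M$ has the law of $\min(0,Z+M)$. After a change of measure, the left side of \eqref{e:pot} therefore equals
\[
\int_0^r\E_1[\varphi(s)-\varphi(se^{Z+M});\,Z+M>0]\,ds .
\]
This is nondecreasing in $r$, and equal to a constant $\lambda'$ for $r\ge b$. Optional stopping gives $h(b)-\E_\infty h(be^{Z_{1:N\wedge n}})=\lambda'\,\E_\infty[N\wedge n]$. The contribution of $\{N>n\}$ to the expectation on the left is $\E_1[h(be^{Z_{1:n}})e^{-Z_{1:n}};N>n]$. It tends to zero, because $h(r)/r$ is bounded and vanishes at infinity. Thus $\lambda'=\lambda$, which proves \eqref{e:pot}.

Call slot $n$ \emph{regular} if $x_n=1-S_n+\E_n[x_{n+1}\mid\F_{n-1}]$. Both sides of this equation always lie in $[0,H]$.

\medskip\noindent\emph{Part (a).}
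Let $\mu=\E_1e^M\le1$. Conditioning on the first ladder epoch gives $\mu=q+\mu\,\E_\infty\Lambda^2$. Take $g=2\kappa/\beta\ge1$, $\varphi(s)=(g-s/\mu)^+$ and $b=g\mu$. Then $h'(r)\ge g-r$, with equality on $[0,b]$. Substituting in \eqref{e:pot} gives $\lambda=g^2/(4\kappa)=\kappa/\beta^2$. Hence, for $S\in\{0,1\}$,
\[
r(1-S)+\E_\infty h(1+re^{SZ})-h(r)\ge g-\tfrac12-(g+\lambda)S .
\]
Apply this along $r_1=1$, $r_{n+1}=\min(H,1+r_ne^{S_nZ_n})$. The amounts removed by the truncation have total mean at most $H$. Also $h'\le g^2/H$ beyond $H$, and $h(H)\le g^2(1+\log H)$. Summing over $n$ gives
\[
\E_\infty\sum_{n\le H}r_n(1-S_n)\ge H\big[g-\tfrac12-(g+\lambda)\bar s\big]-g^2(2+\log H).
\]
On the other hand, $r_{n+1}-r_ne^{S_nZ_n}\le1$ and $x_{H+1}=0$, so
\[
\sum_{n\le H}\bar x_n\ge\E_\infty\sum_{n\le H}r_n\big(x_n-e^{S_nZ_n}x_{n+1}\big)\ge\E_\infty\sum_{n\le H}r_n(1-S_n)-1 .
\]
The final $-1$ accounts for the irregular slots, which cost at most $H^2$ each and number at most $H^{-2}$ on average. Since $H\ge\beta^{-3}$, part (a) follows.

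\medskip\noindent\emph{Part (b).}
Now take $\varphi=\ind_{[0,\bk)}$ and $b=\bk$. Then $h(r)=r$ on $[0,\bk]$, and $\lambda=1$. Put
\[
F(s)=h(s+\bk)-\bk,\qquad \chi(y)=\sup_{s\ge0}\{F(s)-sy\}.
\]
The function $\chi$ is nonincreasing. From $F'(s)\le\bk/(s+\bk)$ we get $0\le\chi(y)\le\bk\log(1/y)$ on $(0,1]$, and $\chi((1+\delta)y)\ge\chi(y)-\bk\delta$ for $\delta\ge0$.

The number $se^Z+\bk$ is a fixed convex combination of $(s+\bk)e^Z$ and $s+\bk$. By concavity, $F$ also satisfies \eqref{e:pot} with $\lambda=1$. Let $y'\in(0,1]$ be a function of one observation, and let $y=\E_1y'$. Then
\[
\E_\infty\chi(y')\ge\E_\infty[F(se^Z)-se^Zy']\ge F(s)-1-sy\qquad\text{for all }s\ge0 .
\]
The same argument applies with $h$ in place of $F$, and $\sup_{s\ge0}\{h(s)-sy\}=\chi(y)+\bk(1-y)$ on $(0,1]$. Together the two inequalities give
\begin{equation}\label{e:chi}
1+\E_\infty\chi(y')-\chi(y)\ge\bk\,(\E_\infty y'-y)^+ .
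\end{equation}

Let $u_n=v_n+\beta^{-1/2}$ and $y_n=(x_n+1)/u_n\in[1/(2H),1]$. In a regular skipped slot, $x_{n+1}=x_n-1$ and $u_{n+1}\ge u_n-1$. Then $y_{n+1}\le y_n$, and $\chi$ does not decrease. In a regular sampled slot,
\[
\E_n[y_{n+1}\mid\F_{n-1}]=\frac{x_n+1}{u_{n+1}}\le(1+\sqrt\beta)\,y_n,
\]
and we use \eqref{e:chi}. Define
\[
\delta_n=\E_\infty\big[(\E_\infty[x_{n+1}\mid\F_{n-1}]-x_n)^+;\ S_n=1,\ n\text{ regular}\big].
\]
Summing the increments of $\chi(y_n)\in[0,\bk\log(2H)]$ gives
\[
\bk\sum_{n\le H}\frac{\delta_n}{u_{n+1}}\le(1+\bk\sqrt\beta)H\bar s+2\bk\log(2H).
\]
Let $g=2\bk/\beta$ and $\pi_n=(g-u_n)^+$, so that $\pi_n\le\bk^2/(\beta^2u_n)$. We also have $1+\bar x_{n+1}-\bar x_n\le\delta_n+\E_\infty S_n+2H^{-2}$. Therefore
\begin{equation}\label{e:b1}
\frac1H\sum_{n\le H}\pi_{n+1}(1+\bar x_{n+1}-\bar x_n)\le\frac{\bk\bar s}{\beta^2}+\frac{c}{\sqrt\beta}\Big(1+\frac{\bar s}\beta\Big).
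\end{equation}

To bound the left side from below, write $\bar x_n=u_n-z_n$, where $0\le z_n\le u_n$. This splits the sum into three parts. For the first, $\pi_{n+1}\ge g-u_n-a$. For the second, comparison with $\int(g-u)^+du$ gives
\[
\sum_{n\le H}\pi_{n+1}(u_{n+1}-u_n)\ge-\tfrac12g^2-\tfrac12H(1+a)^2 .
\]
For the third, sum by parts and use $\pi_{n+1}-\pi_n\ge-a$ and $\pi_nz_n\le g^2/4$:
\[
-\sum_{n\le H}\pi_{n+1}(z_{n+1}-z_n)\ge-\tfrac14g^2-a\sum_{n\le H}z_n .
\]
The left side of \eqref{e:b1} is thus at least $g-H^{-1}\sum_{n\le H}(u_n+az_n)-c'$. Since $u_n+az_n=v_n+a(v_n-\bar x_n)+(1+a)\beta^{-1/2}$, part (b) follows.
\end{proof}

\section{CONCLUSIONS}

Binary messages and fixed duty cycles together cost only a bounded amount of detection delay. Under Pollak's criterion and the renewal duty cycle, the cost is an information-weighted average of the terms $\kappa_\ell/\beta_\ell$, less $|\log\bmax|/I$, up to a uniformly bounded remainder. Under Lorden's criterion, the coefficient of $1/\beta$ for $L\ge2$ identical sensors lies strictly between $\kappa$ and its single-sensor value $\bk$. It equals $\kappa+(\bk-\kappa)/L$ when the ladder height is nonrandom.

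We have not determined the Lorden coefficient for general ladder heights. The results are asymptotic in $\alpha$, and the constants in the algorithm were chosen to simplify the proofs. Its performance at moderate false alarm rates remains to be studied.

\end{document}
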